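# Near-Optimal Service Scheduling for Markov Requests with Fixed Waiting Costs in Time Polynomial in the Longest Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a slotted service facility whose requests are generated by a finite Markov chain. Each request has a size, a hard deadline of at most $D$ slots, and a fixed waiting cost that is charged if any part of it is deferred beyond its arrival slot. Offering $s$ units of service in a slot costs $s^\alpha$, for a fixed rational $\alpha>1$. Burra, Singh and Kuri solved this problem for identical Bernoulli requests with $\alpha=D=2$, and left longer deadlines and unknown statistics open. In general it is a nonconvex Markov decision process with a $D$-dimensional state.

We compute a randomized policy that meets every deadline and whose average cost is within a factor $1+\varepsilon$ of that of the best online policy. The running time is $\mathrm{poly}(n)(2D)^{O(\varepsilon^{-5})}$, where $n$ is the input length. The result also holds when each request offers a menu of sizes, deadlines and costs, provided that the option is chosen on arrival. The same ratio is attainable for an irreducible chain with unknown transition probabilities. For general menus and $\alpha=2$, unless P = NP, the running time can be made polynomial neither in $\log D$ nor in $1/\varepsilon$.

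## 1. Introduction

Processors, data centers and vehicle charging stations pay an energy cost that is convex in their service rate. They save energy by moving work from busy periods to quiet ones, but their customers then wait. A scheduler has to weigh these two effects without knowing the future requests.

Burra, Singh and Kuri [1] model this trade-off by a soft and a hard deadline. A request that is not finished in its arrival slot incurs a fixed cost, and it must be finished in the following slot. They find the optimal actions for identical Bernoulli requests and suggest a heuristic for unequal sizes. They ask what can be done for deadlines of three or more slots, and when the arrival statistics are unknown.

With deadlines of up to $D$ slots, the state must record how much work is due in each of the next $D$ slots. A direct discretization therefore has size exponential in $D$. Fixed waiting costs also make the problem nonconvex, so convex programming does not apply.

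We show that, for fixed $\varepsilon$, a summary of the pending work with $O(\log D+\log n)$ bits suffices to plan within a factor $1+\varepsilon$ of the optimum. Most updates are far smaller than the precision of this summary, so we round them at random. A policy optimized on the summary sees the outcomes of these roundings and could exploit them. The main step is to prove that no policy gains much by doing so.

### 1.1. Related work

Two-slot deadlines have also been studied with linear waiting costs [2, 3] and quadratic waiting costs [4]. The model in [3] allows several sizes and Markov arrivals.

Yao, Demers and Shenker [5] introduced energy minimization under arbitrary deadlines, and Bansal, Kimbrel and Pruhs [6] improved its competitive analysis. Kling and Pietrzyk [7] obtain the ratio $\alpha^\alpha$ when jobs may be dropped for a penalty. These ratios are against a clairvoyant scheduler and are bounded away from one. For offline problems with waiting costs, see the approximation schemes in [8] and the hardness results in [9].

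The closest stochastic work is that of Gaujal, Girault and Plassart [10]. They compute the optimal online speeds from a Markov decision process (MDP) whose size is exponential in the longest deadline. Nakahira, Ferragut and Wierman [11] find the best distributed policies for the variance of the service rate, and note that the best centralized policy is unknown. General approximation results for optimal online policies require a scalar state [12] or an explicitly listed state space [13]. We know of no published scheme for our problem that is polynomial in $D$.

We borrow several tools. Randomized counters are due to Morris [14]. Our placement rule is a variant of the q-digest [15]. The Hardy–Littlewood inequality was applied to speed scaling in [6]. The offline cost of shortening deadlines is bounded in [16], and Lemma 3.1 is an online counterpart. It starts by comparing the optimal policy with the Optimal Available rule of [5]; comparisons of this kind appear in [10].

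### 1.2. Our Contribution

1. For Markov requests whose options are chosen on arrival, we compute a $(1+\varepsilon)$-optimal online policy in time $\mathrm{poly}(n)(2D)^{O(\varepsilon^{-5})}$ (Theorem 3.1). This covers the model of [1] with arbitrary sizes, waiting costs and hard deadlines.
2. We attain the same long-run ratio when the chain is observed and irreducible but its transition matrix is unknown (Theorem 3.2).
3. For general menus and quadratic service cost, we show that, unless P = NP, no scheme is polynomial in $\log D$ and none is polynomial in both $D$ and $1/\varepsilon$ (Theorem 4.1).

The constants in our scheme are large. It determines the complexity of approximation and is not proposed as a practical algorithm.

### 1.3. Applications and Motivation

We describe a request by a menu of options $(w,\tau,d)$. Such an option means that $w$ units are served within $\tau$ slots and a cost $d$ is paid. Menus let one proof cover the following problems.

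| Application | Menu of a request |
|---|---|
| Fixed waiting cost, as in [1] | $(w,1,0)$ and $(w,\tau,d)$ |
| CPU speed scaling with hard deadlines | $(w,\tau,0)$ |
| Admission control or offloading | $(w,\tau,0)$ and $(0,1,d)$ |
| Quoting a completion time for charging | $(w,\tau,d(\tau))$ for $1\le\tau\le D$ |

In the first row, choosing on arrival is no restriction, because the decision to defer is necessarily made in the arrival slot.

## 2. System Model

Slot $t=0,1,\dots$ is the interval $[t,t+1)$. Work is divisible and service is preemptive.

### 2.1. Service request model

Let $(Z_t)$ be a finite Markov chain with a given initial law. Each state carries a list of $b$ requests. A request is a nonempty finite menu of options $(w,\tau,d)$ with $w,d\ge0$ and $\tau\in\{1,\dots,D\}$. Shorter lists are padded with the menu $\{(0,1,0)\}$.

At the start of slot $t$, the scheduler observes $Z_t$ and picks one option for each request. An option with $w>0$ creates a *job* of size $w$, with release time $t$ and window $[t,t+\tau]$.

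All data are rational, and $n$ is their total length in binary. We write $w_{\min}$ and $w_{\max}$ for the smallest and largest positive sizes. The problem is trivial if there are none.

### 2.2. Cost model

There are two costs in slot $t$.

- *Service cost:* the scheduler offers $s_t\ge0$ units of service and pays $s_t^\alpha$.
- *Waiting cost:* it pays the sum $d_t$ of the costs of the options that it picks.

A *policy* chooses the options and $s_t$ from $Z_0,\dots,Z_t$ and private randomness, and must finish every job within its window. We minimize

$$J(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}(s_t^\alpha+d_t),\qquad J^*=\inf_\pi J(\pi).$$

We use the classical feasibility test [17], which extends to variable speeds by a change of time. A speed function $f$ can finish a set of jobs if and only if

$$\text{total size of the jobs with windows in }[a,c]\ \le\ \int_a^c f\qquad\text{for all }a<c. \tag{1}$$

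In that case earliest deadline first (EDF) finishes them.

In the *$T$-stage problem*, only slots $0,\dots,T-1$ bring requests. Let $v_T$ be its minimum expected total cost. The first $T+D$ slots of any policy give a solution of this problem, so

$$\limsup_{T\to\infty} v_T/T\le J^*. \tag{2}$$

The $T$-stage problem has finitely many histories. By compactness, it has an optimal deterministic policy.

## 3. NEAR-OPTIMAL SCHEDULING

We first group the jobs into buckets, then replace the bucket contents by a small random sketch, and finally solve the MDP on sketches.

Let $\eta$ be the reciprocal of an integer that is sufficiently large in terms of $\alpha$. Constants in $O(\eta)$ and in exponents depend only on $\alpha$. Put

$$\ell=3+3/\eta,\qquad N=2^\ell,\qquad L=\lceil\log_2D\rceil,\qquad Q=20N^2(L+1)/\eta .$$

For a random function $f$ of time, let $\|f\|=(\mathbb E\int|f|^\alpha)^{1/\alpha}$.

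The following lemma frees a short period at the end of every window. We use that period to correct rounding errors.

**Lemma 3.1.** *Let $s^*$ be the speed function of an optimal deterministic $T$-stage policy. Then $s^*\le bDw_{\max}$. Moreover, almost surely, the speed $(1+\eta)s^*$ can finish the jobs of this policy with every window $[r,r+\tau]$ shortened to $[r,r+(1-4/N)\tau]$.*

*Proof.* See Appendix A. ∎

### 3.1. Approximate policies

A job has *level* $k\in\{0,\dots,L\}$ if $2^{k-1}<\tau\le2^k$. Put $h_k=2^k/8$ and $g_k=2^k/N$.

A *generation* $G$ consists of the level-$k$ jobs released in $[t_G,t_G+h_k)$, where $t_G\in h_k\mathbb Z$. It may be empty. It is *alive* during $I_G=[t_G,t_G+10h_k)$, so ten generations of each level are alive at any time.

The *buckets* of $G$ are the nodes of a complete binary tree of depth $\ell$. Its leaves are the times

$$t_G+2h_k+ig_k,\qquad 0\le i<N,$$

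in increasing order. The *due time* $e_B$ of a bucket $B$ is its leftmost leaf. The bucket is *open* during $[t_G,e_B)$.

For a job $j\in G$ with window $[r_j,r_j+\tau_j]$, let $e_j$ be the last leaf with $e_j+g_k\le r_j+\tau_j$. The deadline $r_j+\tau_j$ lies between $t_G+4h_k$ and $t_G+9h_k$. Hence this leaf exists, and

$$e_j>r_j+\tau_j-2g_k>r_j+(1-4/N)\tau_j. \tag{3}$$

Divide each slot into $Q$ equal *ticks*. Let $s_{\min}=\eta w_{\min}/D$. Let $\mathcal S$ consist of $0$ and the numbers $s_{\min}(1+\eta)^i$, $i\ge0$, up to the first that exceeds $20bDw_{\max}$.

A *controller* takes $b+Q$ steps in each slot, and each step may depend on the whole past.

- For each request it picks an option. If this creates a job $j$ of size $w$, it picks a bucket $B$ on the path from the root to $e_j$. The content $q_B$, initially zero, increases by $w$.
- For each tick it picks an open bucket $B$ and a speed $s\in\mathcal S$. The content becomes $(q_B-s/Q)^+$.

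Work left in a bucket at its due time is cleared at the additional speed

$$y=\sum_B \frac{q_B}{g_{k(B)}}\,\mathbf 1_{[e_B,\,e_B+g_{k(B)})}, \tag{4}$$

where $k(B)$ is the level of $B$.

In the $T$-stage problem, the controller stops at time $T+2^{L+1}$, when every nonempty generation has died. For a controller $\sigma$ with speed function $s$, define

$$C(\sigma)=\mathbb E\sum_t d_t+\|s\|^\alpha+\|y/\eta\|^\alpha .$$

Let $\pi_\sigma$ be the policy that simulates all $b+Q$ steps at the start of slot $t$, picks the same options, and offers $\int_t^{t+1}(s+y)$ units of service.

**Lemma 3.2.** *The policy $\pi_\sigma$ meets every deadline. Its $T$-stage cost is at most $(1+\eta)^\alpha C(\sigma)$.*

*Proof.* The clearing interval of a bucket lies in the window of each of its jobs, so $s+y$ satisfies (1). Windows have integer endpoints, so averaging the speed over each slot preserves feasibility. By convexity, averaging does not increase the cost. Finally, $s+y\le(1+\eta)\max\{s,y/\eta\}$. ∎

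### 3.2. A sketch of the pending work

Fix an integer $c_\alpha\ge2+2\Gamma(\alpha(2\alpha-1)+1)$ and put $\gamma=\eta^2/(45\alpha N^2)$. We use four integer powers of two:

- $M$ is the least one that is at least $128c_\alpha N/\gamma^2$;
- $R$ is the least one that is at least $bDw_{\max}$;
- $\theta$ is the largest one that is at most $1/(1000\alpha)$;
- $u_{\min}$ is the largest one that is at most $s_{\min}/(QM)$.

Let $W_G$ be the total size of the jobs that have joined $G$ so far. Note that $W_G\le R$.

For each live generation, the *sketch* stores a *unit* $u_G$, which is a power of two in $[u_{\min},R]$. It also stores estimates $\hat W_G$ of $W_G$ and $\hat q_B$ of each $q_B$. The estimates are multiples of $u_G$.

For distinct generations of levels $k$ and $k'$, let $\Delta(G,G')=1+|k-k'|$. We maintain

$$0\le\hat q_B\le\hat W_G\le Mu_G,\qquad u_{G'}\ge\theta^{\Delta(G,G')}u_G \tag{5}$$

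for all buckets $B$ of $G$ and all distinct live $G,G'$.

The *random rounding* of an amount $x$ is the random variable $X$ with mean $x$ that takes the values $u_G\lfloor x/u_G\rfloor$ and $u_G\lceil x/u_G\rceil$. Each rounding uses a fresh coin. Initially all units are $u_{\min}$ and all estimates are zero. They change by three rules.

1. *Birth.* Dead generations are removed first. New ones are then added one at a time, with zero estimates. A new generation $G$ gets the least unit such that $u_G\ge\theta^{\Delta(G,G')}u_{G'}$ for all other live $G'$.
2. *Arrival of size $w$ in $G$.* Double $u_G$ until $\hat W_G+w\le Mu_G$ or $u_G=R$. Replace every other live unit by $\max\{u_{G'},\theta^{\Delta(G,G')}u_G\}$. Round all estimates down to multiples of their units. After the bucket $B$ has been chosen, draw a random rounding $X$ of $w$. Add $X$ to both $\hat q_B$ and $\hat W_G$, truncating each at $MR$.
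3. *Service of an amount $x>0$ from $B$.* Draw a random rounding $X$ of $x$ and replace $\hat q_B$ by $(\hat q_B-X)^+$.

These rules preserve (5). For its second part, use the triangle inequality for $\Delta$.

Put

$$K=4\ell^2(1+\log_2M)/\eta=O(\eta^{-4}).$$

A controller is *admissible* if it obeys the following restriction. When $K$ non-root buckets of a generation have positive estimates, a new job of that generation goes to one of these buckets or to the root. The root is always available.

Define $\hat y$ by (4), with the current estimates in place of the contents. Define $\hat C(\sigma)$ like $C(\sigma)$, with $\hat y$ in place of $y$.

**Lemma 3.3.** *Minimizing $\hat C$ over admissible controllers is a finite MDP. Its numbers of states and actions, and the bit lengths of its transition probabilities, are at most $\mathrm{poly}(n)(2D)^{O(\eta^{-5})}$.*

*Proof.* The state consists of $Z_t$, the value of $t$ modulo $2^L$, the step within the slot, and the sketch. The state and action determine the law of the next state. They also determine the stage cost, which is $d$ for a request and $(s^\alpha+(\hat y/\eta)^\alpha)/Q$ for a tick.

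List the $10(L+1)$ live generations by level. By (5), consecutive units differ by a factor of at most $\theta^{-2}$. So there are at most $(1+\log_2(R/u_{\min}))\,2^{O(L+1)}$ choices of units.

Given its unit, a generation has at most

$$(M+1)^2\big(2N(M+1)\big)^K=2^{O(\eta^{-5})}$$

choices of estimates. Multiplying gives the bound on states. The other bounds follow from the definitions of $\mathcal S$, $u_{\min}$ and $R$. ∎

The next proposition is the central estimate. It applies even to controllers that react to the earlier coins.

**Proposition 3.1.** *Every $T$-stage controller satisfies*

$$\big|\hat C(\sigma)^{1/\alpha}-C(\sigma)^{1/\alpha}\big|\le\eta\,C(\sigma)^{1/\alpha}.$$

*Proof.* See Appendix B. ∎

We also need to know that little is lost by using admissible controllers.

**Proposition 3.2.** *For every $T$, some admissible controller has $C(\sigma)\le(1+O(\eta))v_T$.*

*Proof.* See Appendix C. ∎

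### 3.3. Policy for the general case

**Theorem 3.1.** *Fix a rational $\alpha>1$. Given an instance of the model of Section 2 and $\varepsilon\in(0,1)$, a deterministic algorithm running in time $\mathrm{poly}(n)(2D)^{O(\varepsilon^{-5})}$ computes*

1. *a randomized policy $\pi$ that meets every deadline and has $J(\pi)\le(1+\varepsilon)J^*$;*
2. *a number in $[J^*,(1+\varepsilon)J^*]$.*

*With a further factor $\mathrm{poly}(T)$ in the running time, it computes a $T$-stage policy of expected cost at most $(1+\varepsilon)v_T$.*

*Proof.* Build the MDP of Lemma 3.3. If $\alpha$ is not an integer, round its stage costs to rationals within a factor $1+\eta$.

For the $T$-stage problem, minimize $\hat C$ by backward induction. By Propositions 3.1 and 3.2, the minimum is at most $(1+O(\eta))v_T$. By Proposition 3.1 and Lemma 3.2, the resulting policy also costs at most $(1+O(\eta))v_T$.

For the average cost we use two standard facts about finite, possibly multichain, MDPs [18, Chapter 9]. An optimal stationary controller $\sigma$, and its average cost $g$ per slot from the initial law, can be computed in polynomial time by linear programming. Also, the minimum expected cost of the first $T$ slots is $gT+o(T)$.

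The second fact and the $T$-stage bound give $gT-o(T)\le(1+O(\eta))v_T$. By (2),

$$g\le(1+O(\eta))J^*.$$

Conversely, let $\sigma_T$ follow $\sigma$ for $T$ slots and then idle. Stage costs are bounded, so $\hat C(\sigma_T)\le(1+O(\eta))gT+o(T)$. The policies $\pi_\sigma$ and $\pi_{\sigma_T}$ agree in the first $T$ slots. Proposition 3.1 and Lemma 3.2 therefore give

$$J^*\le J(\pi_\sigma)\le(1+O(\eta))g .$$

Take $\eta$ to be a sufficiently small multiple of $\varepsilon$. Output $\pi_\sigma$ and the right side of the last inequality. ∎

### 3.4. Unknown statistics

**Theorem 3.2.** *Suppose that the chain is irreducible. Suppose also that the scheduler knows the states and their request lists and observes $Z_t$, but does not know the transition matrix. For every $\varepsilon\in(0,1)$, there is a policy that meets every deadline and has average cost at most $(1+\varepsilon)J^*$. Its planning in slot $t$ takes time $\mathrm{poly}(n,\log(t+2))(2D)^{O(\varepsilon^{-5})}$.*

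*Proof.* See Appendix D. ∎

## 4. LIMITS OF APPROXIMATION

Throughout this section $\alpha=2$. We reduce from the problem of serving one batch of requests.

**Lemma 4.1.** *Suppose that a fixed batch of requests arrives in each slot independently with probability $p$. Let $v$ be the minimum cost of serving one isolated batch. Then $pv\le J^*\le p(1+pD)v$.*

*Proof.* The square of a sum of nonnegative terms is at least the sum of their squares. So each batch contributes at least $v$, which gives the lower bound.

For the upper bound, serve every batch with its optimal isolated options and schedule $(s_1,\dots,s_D)$. The expected service cost of a slot is at most

$$p\sum_i s_i^2+p^2\Big(\sum_i s_i\Big)^2\le p(1+pD)\sum_i s_i^2 .\qquad∎$$

**Theorem 4.1.** *Let $\alpha=2$, allow general menus, and suppose that P ≠ NP. The following hold even if the $Z_t$ are i.i.d.*

1. *There is an $\varepsilon_0>0$ such that $J^*$ cannot be approximated within a factor $1+\varepsilon_0$ in time $\mathrm{poly}(n,\log D)$.*
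2. *No algorithm approximates $J^*$ within a factor $1+\varepsilon$ in time $\mathrm{poly}(n,D,1/\varepsilon)$.*

*Proof.* See Appendix E. ∎

## 5. Conclusion

Service scheduling with Markov requests and fixed waiting costs admits an approximation scheme that is polynomial in the longest deadline (Theorem 3.1). For an irreducible chain, the transition probabilities need not be known (Theorem 3.2). This answers both questions of [1] up to a factor $1+\varepsilon$.

The lower bounds of Theorem 4.1 use general menus, so a faster scheme may exist for the two-option menus of [1]. We have not treated soft deadlines longer than one slot when the decision to miss them can be postponed. Nor have we treated the game among selfish agents.

## Appendix A. Proof of Lemma 3.1

Let the policy serve by EDF, and consider only histories of positive probability. An optimal policy never offers more service than the pending work. Hence $s^*\le bDw_{\max}$.

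*The policy keeps up with every deadline.* Let $e>t$ be an integer. Let $P$ be the work that is pending after the arrivals of slot $t$ and is due by $e$. We claim that $s_t^*\ge\rho$, where $\rho=P/(e-t)$.

Suppose not. On every continuation, there is a first slot $t'$, with $t<t'<e$, in which at least $\rho$ units of this work are served. Increase the service in slot $t$ by $\delta=(\rho-s_t^*)/2$ and decrease it in slot $t'$ by $\delta$. This is an online policy, because $t'$ can be recognized by simulating the original one.

It suffices to check (1) on intervals with integer endpoints. Such an interval loses service only if it contains slot $t'$ but not slot $t$. Its jobs are then released after $t$, and they received at most $s_{t'}^*-\rho$ units in slot $t'$. So (1) still holds. Since

$$s_t^*<s_t^*+\delta\le s_{t'}^*-\delta,$$

the cost strictly decreases. This contradiction proves the claim.

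Within a slot, EDF first serves the work due earliest. The claim therefore extends to all real $x<e$:

$$\text{work pending at time }x\text{ and due by }e\ \le\ s^*(x)(e-x). \tag{6}$$

*Shortened windows.* Put $\beta=4/N$. Fix $a<c$ and consider the jobs whose shortened windows lie in $[a,c]$. Let $\rho_j$ be the unserved work of such a job at time $c$ under $s^*$. The total size of these jobs is at most $\int_a^cs^*+\sum_j\rho_j$.

If $\beta\tau_j\le x\le(1-\beta)\tau_j$, then job $j$ is released by time $c-x$ and is due by $c+x$. At time $c-x$ it has at least $\rho_j$ units pending. By (6),

$$s^*(c-x)\ge\frac1{2x}\sum_j\rho_j\,\mathbf 1\{\beta\tau_j\le x\le(1-\beta)\tau_j\}.$$

Integrating over $0<x<c-a$ gives

$$\int_a^cs^*\ge\tfrac12\ln(N/4-1)\sum_j\rho_j\ge\frac1\eta\sum_j\rho_j .$$

Thus $(1+\eta)s^*$ satisfies (1) for the shortened windows. ∎

## Appendix B. Proof of Proposition 3.1

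We consider the finitely many generations that are alive at some time of the run. All quantities below are bounded.

An *update* of $G$ is an application of rule 2 or rule 3 to one of its buckets. It has a true amount $x>0$ and a rounded amount $X$. A *stream* consists of all updates made by one rule, to one bucket, with one value of the unit. Define:

- $V_G$, the sum of the true amounts of all updates of $G$;
- $Y_G$, the sum over the streams of $G$ of the largest absolute partial sum of $X-x$ in the stream;
- $U_G$, the final unit of $G$, except that $U_G=0$ if this unit is $u_{\min}$ and $G$ has no updates.

For a nonnegative random family $a=(a_G)$, put

$$F_a=\sum_G a_G\frac{\mathbf 1_{I_G}}{|I_G|},\qquad\langle a\rangle=\|F_a\|.$$

This functional is monotone and subadditive.

**Lemma B.1.** *For every controller, each estimate of $G$ is at all times within $2Y_G+2U_G$ of its true value. Moreover,*

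$$\langle V\rangle\le2\alpha\|2s+y\|,\qquad\langle Y\rangle\le2\gamma\langle V\rangle,\qquad M\langle U\rangle\le5\langle V\rangle .$$

*Proof.* **Step 1: the error of an estimate.** In each change, the true value and the estimate receive increments that differ by a perturbation $\nu$. Both are then clipped to $[0,MR]$. The perturbation is $\pm(X-x)$ for an update, and is minus the amount lost for a rounding down.

Clipping is nondecreasing and 1-Lipschitz. So the new error lies between zero and the old error plus $\nu$. A positive error is therefore at most the sum of the perturbations since the error was last nonpositive. The symmetric statement holds for a negative error.

Each stream contributes to such a sum at most twice its largest absolute partial sum. Each rounding down loses less than the new unit. These units are distinct powers of two, so the losses total at most $2U_G$. This proves the first assertion.

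**Step 2: the bound on $V$.** Let $\alpha'=\alpha/(\alpha-1)$. For $\varphi\ge0$, let $\mathcal M\varphi(x)$ be the supremum of the averages of $\varphi$ over intervals containing $x$. Each of the two one-sided maximal operators has norm at most $\alpha$ on $L^{\alpha'}(\mathbb R)$ [19]. Hence $\mathcal M$ has norm at most $2\alpha$. Write $\varphi_G$ for the average of $\varphi$ over $I_G$.

Let $s_G$ and $y_G$ be the parts of $s$ and $y$ devoted to $G$. Both vanish outside $I_G$. All work that joins $G$ is served or cleared, so $V_G\le\int(2s_G+y_G)$. On every sample path,

$$\int F_V\,\varphi=\sum_GV_G\varphi_G\le\int(2s+y)\,\mathcal M\varphi .$$

Hölder's inequality and duality give $\int F_V^\alpha\le(2\alpha)^\alpha\int(2s+y)^\alpha$. Taking expectations proves the bound on $\langle V\rangle$.

**Step 3: the units.** Define

$$(\Theta a)_G=\sum_{G'\ne G:\ I_{G'}\cap I_G\ne\emptyset}\theta^{\Delta(G,G')}a_{G'}.$$

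We claim that

$$U_G\le\frac2M(V_G+2Y_G+2U_G)+(\Theta U)_G. \tag{7}$$

If $U_G=u_{\min}$, then $G$ has an update, so $V_G\ge s_{\min}/Q\ge Mu_{\min}$. Now let $U_G>u_{\min}$. If the final unit was set by an arrival of size $w$ in $G$, then $\hat W_G+w>MU_G/2$ just before that arrival, and Step 1 gives (7). Otherwise it was set to $\theta^{\Delta(G,G')}u_{G'}$ for some live $G'$ with $u_{\min}<u_{G'}\le U_{G'}$. This proves (7).

Next we bound $\Theta$. Fix $G'$ of level $k'$, a point $x\in I_{G'}$ and a level $k$. Put $\Delta=1+|k-k'|$. At most $10\cdot2^\Delta$ generations $G$ of level $k$ have $I_G\cap I_{G'}\neq\emptyset$. For each of them, $I_G\cup I_{G'}$ is an interval of length at most $2^\Delta|I_G|$. Hence $\varphi_G\le2^\Delta\mathcal M\varphi(x)$.

Summing over all these generations gives

$$\sum_G\theta^{\Delta(G,G')}\varphi_G\le10\sum_k(4\theta)^{1+|k-k'|}\mathcal M\varphi(x)\le120\,\theta\,\mathcal M\varphi(x).$$

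It follows that $\int F_{\Theta a}\,\varphi\le120\,\theta\int F_a\,\mathcal M\varphi$. By duality,

$$\langle\Theta a\rangle\le240\alpha\theta\langle a\rangle\le\langle a\rangle/4.$$

Since $M\ge16$, inequality (7) now yields

$$M\langle U\rangle\le4\langle V\rangle+8\langle Y\rangle. \tag{8}$$

**Step 4: the rounding noise.** Consider a stream with unit $u$. The amount of an update, and the stream to which it belongs, are determined before its coin is tossed. Given the past, $X-x$ has mean zero, absolute value at most $u$, and variance at most $ux$. Since $e^z\le1+z+z^2$ for $|z|\le1$,

$$\mathbb E\big[e^{\pm\gamma(X-x)/u}\mid\text{past}\big]\le e^{\gamma^2x/u}.$$

Number the updates of the stream, and put

$$\xi=\frac\gamma u\max_{m\ge0}\Big(\Big|\sum_{j\le m}(X_j-x_j)\Big|-\gamma\sum_{j\le m}x_j\Big)\ge0 .$$

Condition on the history just before the first coin of the stream. The maximal inequality for nonnegative supermartingales gives $\Pr(\xi\ge z)\le2e^{-z}$. With $p=\alpha(2\alpha-1)$, the conditional mean of $\xi^p$ is thus at most $2\Gamma(p+1)$. By the definition of $\xi$,

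$$Y_G\le\gamma V_G+\frac1\gamma\sum_{\text{streams of }G}u\,\xi. \tag{9}$$

The units depend on earlier coins, so the last sum needs care. Fix a time. List the streams of the generations alive at that time, in the order of their first updates. Give stream $i$ the weight $a_i=u_i/|I_{G_i}|$, where $u_i$ is its unit and $G_i$ is its generation. Let $A_i=a_1+\dots+a_i$, and let $A$ be the total weight. Both $a_i$ and $A_i$ are known before the first coin of stream $i$.

For each $i$, either $\xi_i^\alpha\le(A/A_i)^{1/2}$ or $A\le A_i\xi_i^{2\alpha}$. Together with Jensen's inequality, this gives

$$\Big(\sum_ia_i\xi_i\Big)^\alpha\le A^{\alpha-1}\sum_ia_i\xi_i^\alpha\le A^{\alpha-1/2}\sum_i\frac{a_i}{\sqrt{A_i}}+\sum_ia_iA_i^{\alpha-1}\xi_i^p .$$

The first term on the right is at most $2A^\alpha$, because $a_i/\sqrt{A_i}\le2(\sqrt{A_i}-\sqrt{A_{i-1}})$. The second has expectation at most $2\Gamma(p+1)\,\mathbb EA^\alpha$, by conditioning at the start of each stream. Hence

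$$\mathbb E\Big(\sum_ia_i\xi_i\Big)^\alpha\le c_\alpha\,\mathbb EA^\alpha .$$

A generation has at most $4N$ streams for each value of its unit, so $A\le8NF_U$. Integrating over time and using (9), we obtain

$$\langle Y\rangle\le\gamma\langle V\rangle+\frac{8c_\alpha N}{\gamma}\langle U\rangle\le\gamma\langle V\rangle+\frac\gamma{16}M\langle U\rangle. \tag{10}$$

Substituting (8) into (10) gives $\langle Y\rangle\le2\gamma\langle V\rangle$. Since $\gamma\le1/16$, inequality (8) then gives $M\langle U\rangle\le5\langle V\rangle$. ∎

We now prove the proposition. At any time, at most $\ell+1\le N$ buckets of a generation are being cleared. Also $|I_G|/g_k=5N/4$. By Lemma B.1,

$$|y-\hat y|\le\tfrac52N^2F_{Y+U}.$$

Since $5/M\le\gamma$, the same lemma gives

$$\|y-\hat y\|\le\tfrac{15}2N^2\gamma\langle V\rangle\le45\alpha N^2\gamma\max\{\|s\|,\|y\|\}\le\eta^2C(\sigma)^{1/\alpha}.$$

By the triangle inequality, $\hat C(\sigma)^{1/\alpha}$ and $C(\sigma)^{1/\alpha}$ differ by at most $\|y-\hat y\|/\eta$. ∎

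## Appendix C. Proof of Proposition 3.2

The controller simulates the optimal policy of Lemma 3.1 and picks the same options. It therefore pays the same waiting costs. We specify how it places and serves the jobs.

**Placement.** Put $\kappa=\eta M/\ell\ge1$. A *phase* of $G$ is a maximal period in which $u_G$ is constant. The *load* of a bucket is the sum of the rounded sizes placed in it during the current phase.

Suppose that job $j$ of size $w$ arrives, and let $u$ be the unit after the doubling in rule 2. If $u=R$, place the job in the root. Otherwise follow the path from the root to $e_j$, and use the first bucket whose load plus $w$ is at most $\kappa u$. If there is none, use the leaf.

**Admissibility.** Consider a phase with unit $u<R$. No truncation occurs in it, so its loads total at most $Mu$.

Suppose that a non-root bucket receives a job of size $w$ with rounded size $X>0$. Then $X\ge w/2$, and the load of the parent plus $w$ exceeds $\kappa u$. So the parent's subtree has total load above $\kappa u/2$. There are fewer than $2M/\kappa$ such parents at each depth. Thus fewer than $4\ell M/\kappa=4\ell^2/\eta$ non-root buckets get positive load in the phase. In a phase with unit $R$, none do.

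If the last positive addition to a bucket was made with unit $u$, then its estimate is at most $Mu$. This estimate becomes zero once the unit exceeds $Mu$. So at most $1+\log_2M$ phases account for the positive estimates at any time. Fewer than $K$ non-root buckets have positive estimates, and the controller is admissible.

**Work that is made due too early.** Let $B(j)$ be the bucket of job $j$, and let $w_j$ be its size. Define

$$m_G=\max_c\ \sum_{j\in G:\ e_{B(j)}\le c<e_j}w_j .$$

For a given $c$, these jobs lie in non-leaf buckets that have leaves on both sides of $c$. There are at most $\ell$ such buckets.

In a phase with unit $u<R$, a non-leaf bucket has load at most $(\kappa+1)u\le2\kappa u$. The true work placed in it differs from its load by a partial sum of one stream. In a phase with unit $R$, the true work of the whole generation is at most $R$. The units of the phases with arrivals sum to at most $2U_G$. Hence

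$$m_G\le4\ell\kappa U_G+Y_G=4\eta MU_G+Y_G. \tag{11}$$

**Service.** For $G$ of level $k$, let $H_G=[t_G+h_k,t_G+2h_k)$. The number $m_G$ is known when $H_G$ begins. Define

$$f=(1+\eta)s^*+\sum_Gm_G\frac{\mathbf 1_{H_G}}{|H_G|}.$$

We claim that $f$ satisfies (1) for the windows $[r_j,e_{B(j)}]$. Consider the jobs for which this window lies in $[a,c]$. By (3) and Lemma 3.1, those with $e_j\le c$ have total size at most $(1+\eta)\int_a^cs^*$. A generation $G$ contributes at most $m_G$ to the rest. If it contributes anything, then $a<t_G+h_k$ and $c\ge t_G+2h_k$, so $H_G\subset[a,c]$. This proves the claim.

We have $m_G/|H_G|\le8bw_{\max}$ and $L+1\le D$, so $f\le10bDw_{\max}$.

The controller simulates EDF at speed $f$ on these windows. Divide each slot into cells of length $1/N$. The speed $f$ is constant on each cell, and all release and due times are cell boundaries. At the start of a cell, the controller therefore knows the amount $x_B$ that EDF will serve from each bucket in that cell. These amounts total at most $f/N$.

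Let $\bar s$ be the least positive element of $\mathcal S$ with $\bar s\ge f/(1-\eta)$. The controller gives bucket $B$ exactly $\lceil Qx_B/\bar s\rceil$ ticks at speed $\bar s$, and idles otherwise. At most $20N(L+1)=\eta Q/N$ buckets are open. So it uses at most

$$(1-\eta)Q/N+\eta Q/N=Q/N$$

ticks, and these fit in the cell.

By induction over the cells, $q_B$ is at most the work that EDF has left in $B$ at each cell boundary. Thus every bucket is empty at its due time, and $y=0$.

**Cost.** Let $\Omega$ be the union of the original windows. The controller's speed satisfies

$$s\le\frac{1+\eta}{1-\eta}f+s_{\min}\mathbf 1_\Omega .$$

There are at most $w_{\min}^{-1}\int_\Omega s^*$ jobs, so $|\Omega|\le(D/w_{\min})\int_\Omega s^*$. Hölder's inequality then gives $\|s_{\min}\mathbf 1_\Omega\|\le\eta\|s^*\|$.

Also $\|f\|\le(1+\eta)\|s^*\|+10\langle m\rangle$. By (11) and Lemma B.1 with $y=0$,

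$$\langle m\rangle\le(20\eta+2\gamma)\langle V\rangle\le88\alpha\eta\|s\|.$$

Therefore $\|s\|\le(1+O(\eta))\|s^*\|+O(\eta)\|s\|$. For small $\eta$ this gives $\|s\|\le(1+O(\eta))\|s^*\|$, and so $C(\sigma)\le(1+O(\eta))v_T$. ∎

## Appendix D. Proof of Theorem 3.2

In this appendix, constants may depend on the instance and on $\varepsilon$.

Let $v_H(z)$ be the $H$-stage optimum from state $z$, and let $\zeta$ be the hitting time of $z$ from the initial law. Given the history up to $\zeta\le h$, any $(H+h)$-stage policy induces an $H$-stage policy from $z$. Hence

$$v_{H+h}\ge\Pr(\zeta\le h)\,v_H(z).$$

Take $h=\lceil\sqrt H\rceil$. Irreducibility and (2) give

$$\max_zv_H(z)\le HJ^*+o(H). \tag{12}$$

Divide time into epochs of lengths $H_i=D+\lceil\log_2(i+1)\rceil$, $i\ge1$. At the start of epoch $i$, form the empirical transition matrix, filling unobserved rows uniformly. Let $\delta_i$ be the largest total variation error of a row. For a finite irreducible chain, $\mathbb E\delta_i=O(i^{-1/2})$.

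Use Theorem 3.1 to compute an $H_i$-stage policy for the empirical matrix and the current state. Backward induction defines this policy on every sequence of states, and it is feasible on each. Apply it to the requests of the epoch, and stop it $D$ slots after the epoch ends. When two such policies overlap, add their services. All deadlines are met, and the planning time is as stated.

The costs per slot of these policies, and of the optimal finite-stage policies, are bounded independently of the transition matrix. So the overlaps cost $O(1)$ per epoch.

The true and empirical laws of an epoch differ by $O(H_i\delta_i)$ in total variation. Replacing one law by the other thus changes each of these expected costs, and the optimal value, by $O(H_i^2\delta_i)$. By (12), the expected cost of epoch $i$ is at most

$$(1+\varepsilon)H_iJ^*+o(H_i)+O(H_i^2i^{-1/2})+O(1).$$

The last three terms are $o(H_i)$. Summing over the epochs proves the theorem. ∎

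## Appendix E. Proof of Theorem 4.1

By Lemma 4.1 with $p=\varepsilon/D$, approximating $J^*$ within $1+\varepsilon$ approximates $v$ within $(1+\varepsilon)^2$. So it suffices to prove both statements for the cost $v$ of one batch.

**Part 1.** Petrank [20] proves that there are constants $\delta,c>0$ for which the following is NP-hard. We are given a three-dimensional matching instance with three ground sets of size $q$ and with $m\le cq$ triples. We must distinguish instances with a perfect matching from those with no matching larger than $(1-\delta)q$. We may assume that every element lies in a triple.

We first use the standard reduction to load balancing (see [21]). Each triple is a machine. Each element of the second and third ground sets gives a task of size 1. An element of the first set that lies in $r$ triples gives $r-1$ tasks of size 2. A task may use only the triples that contain its element.

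The machine loads $\lambda_i$ sum to $2m$, so

$$\sum_i\lambda_i^2=4m+\sum_i(\lambda_i-2)^2.$$

A perfect matching gives the value $4m$. Conversely, suppose that all machines of some element of the first set have load 2. Then one of them holds two unit tasks, and the machines obtained in this way form a matching. In the negative case, at least $\delta q$ machines therefore have a load different from 2. The value is then at least $4m+\delta q$.

Now fix a large integer $H$. Turn a task of size $a$ into a request with the option $(aH^i,H^{2i},0)$ for each machine $i\in\{1,\dots,m\}$ that it may use. Let period 1 be $[0,H^2)$, and let period $i\ge2$ be $[H^{2i-2},H^{2i})$.

Serving the work of machine $i$ uniformly in period $i$ costs at most $(1-H^{-2})^{-1}\sum_i\lambda_i^2$. Conversely, suppose that a schedule offers $x_iH^i$ units in period $i$. Its cost is at least $\sum_ix_i^2$, and feasibility requires

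$$\lambda_i\le\sum_{j\le i}H^{j-i}x_j.$$

By Young's convolution inequality, $\sum_ix_i^2\ge(1-1/H)^2\sum_i\lambda_i^2$.

For a sufficiently large constant $H$, a constant relative gap remains. All numbers have $O(m)$ bits. This proves Part 1.

**Part 2.** We reduce from 3-Partition [22]. It is NP-hard to decide whether polynomially bounded positive integers $a_1,\dots,a_{3m}$ with sum $mA$ can be split into $m$ groups of sum $A$.

Let $D=m$. Item $j$ becomes a request with the options $(a_j,i,2a_j(i-1))$ for $1\le i\le m$. For each $i$, add a request with the single option $(m-i,i,0)$. Put $\lambda_i=A+m-i$ for $i\le m$, and $\lambda_{m+1}=0$.

Let $W_i$ be the work chosen with $\tau=i$, and let $s_i$ be the service in the $i$th slot. Feasibility means that

$$E_i=\sum_{j\le i}(s_j-W_j)\ge0\qquad\text{for all }i.$$

An item with deadline $i$ pays $2a_j(\lambda_1-\lambda_i)$. Summation by parts shows that the total cost is

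$$c_0+\sum_i(s_i-\lambda_i)^2+2\sum_i(\lambda_i-\lambda_{i+1})E_i,$$

where

$$c_0=2\lambda_1mA+\sum_i\lambda_i(m-i-A).$$

The constant $c_0$ is positive and polynomially bounded.

If a partition exists, take $s_i=W_i=\lambda_i$. This gives $v=c_0$.

Otherwise, every choice of options has some $i$ with $\big|\sum_{j\le i}(W_j-\lambda_j)\big|\ge1$. Then either $E_i\ge1/2$ or $\big|\sum_{j\le i}(s_j-\lambda_j)\big|\ge1/2$. In both cases the cost is at least $c_0+1/(4m)$.

The relative gap is inverse polynomial and $D=m$. This proves Part 2. ∎
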